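\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage{url}

\newcommand{\qqed}{\hfill$\square$}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Robust Fitting Beyond Linear Consensus:\\Easier, Harder or the Same?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robust Fitting Beyond Linear Consensus}
\institute{}
\maketitle

\begin{abstract}
Consensus maximisation for linear models is W[1]-hard in the dimension. Practical systems often use a continuous robust loss or a non-linear model instead, and we ask whether either choice changes the complexity. We first prove a dichotomy for every symmetric, monotone, efficiently computable loss that is uniformly H\"older continuous. Fitting a linear model to polynomially bounded data, with inverse-polynomial accuracy, takes polynomial time if the loss is convex. Otherwise it is NP-hard, W[1]-hard, and equivalent to linear consensus maximisation under fixed-parameter reductions. We then show that consensus maximisation for arbitrary semi-algebraic models, on floating-point data with words of logarithmic length, has a fixed-parameter reduction to the linear case with small integer data. Finally, these equivalent problems are fixed-parameter tractable if and only if MAX-SAT with $n$ variables and $m$ clauses of unrestricted width can be solved in time $2^{o(n)}\poly(m)$, with an effective $o(n)$. All reductions are deterministic. The equivalences do not cover numbers with arbitrarily long mantissas.
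\end{abstract}

\section{Introduction}

The designer of a robust estimator must choose a model, and a criterion by which the model is scored on contaminated data. The choice whose complexity is best understood is a linear model scored by its number of inliers.

\begin{problem}[MAXCON-D]
The input consists of measurements $\cD=\{(\ba_i,b_i)\}_{i=1}^N$ in $\R^d\times\R$, a threshold $\epsilon>0$ and an integer $\psi$. Decide whether some $\bx\in\R^d$ has consensus
\begin{align}
\mathrm{\Psi}_\epsilon(\bx\mid\cD)=\sum_{i=1}^N\bbI\left(|\ba_i^T\bx-b_i|\le\epsilon\right)\ \ge\ \psi .
\end{align}
The parameter is $d$.
\end{problem}

Measurements may repeat, and $N\ge2$. Since we shall reduce both to and from this problem, the number format matters. A \emph{$k$-word} is a floating-point number $\mu2^\nu$ with integers $|\mu|,|\nu|\le N^k$. \emph{Throughout, the numbers in a MAXCON-D instance are $d$-words.} They may be exponentially large or small, and they include all finite double-precision numbers once $N\ge1000$ and $d\ge6$.

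Chin, Cai and Neumann~\cite{chin18} proved that consensus maximisation is NP-hard, APX-hard and W[1]-hard in $d$. They expected that neither other robust criteria nor non-linear models would be easier, but left both cases untreated. Their results also leave open exactly how hard the linear problem is, since W[1]-hardness is only a lower bound.

The usual alternatives to counting inliers are M-estimators, which minimise a sum of losses. We treat the following losses all at once.

\begin{definition}\label{def:loss}
A loss $\rho:\R\to\R$ is \emph{admissible} if
\begin{enumerate}[label=(\roman*),topsep=2pt,leftmargin=2.5em]
\item $\rho$ is even, $\rho(0)=0$, and $\rho$ is non-decreasing on $[0,\infty)$;
\item for some $C_\rho,\gamma>0$, we have $|\rho(s)-\rho(t)|\le C_\rho|s-t|^\gamma$ whenever $|s-t|\le1$;
\item for rational $t$, the value $\rho(t)$ can be computed to within $2^{-p}$ in time polynomial in $p$ and the length of $t$.
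\end{enumerate}
\end{definition}

Condition~(ii) implies at most linear growth. The Huber, Tukey, Cauchy, Welsch, Geman--McClure and truncated quadratic losses are admissible, as is $|t|^p$ for $0<p\le1$ (with rational constants in each case).

\begin{problem}[$\rho$-FIT]
The input consists of a rational $v$ and data $\cD=\{(\ba_i,b_i)\}_{i=1}^N$, whose entries are fractions with numerators and denominators of magnitude at most $N$. It is promised that
\begin{align}
\min_{\bx\in\R^d}\ \sum_{i=1}^N\rho(\ba_i^T\bx-b_i)
\end{align}
is at most $v$ or at least $v+1$. Decide which. The parameter is $d$.
\end{problem}

By repeating measurements and adding zero measurements, this covers all polynomially bounded numerators and denominators, and any inverse-polynomial accuracy.

To describe non-linear models we use first-order formulas over the reals, built from $+,\times,<,=,0,1$, Boolean connectives and quantifiers.

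\begin{problem}[GEN-MAXCON]
The input consists of integers $k$ and $\psi$, a formula $\varphi(\bx;\bz)$ of length at most $k$, and measurements $\bz_1,\dots,\bz_N$ whose entries are $k$-words. Decide whether some real $\bx$ satisfies $\varphi(\bx;\bz_i)$ for at least $\psi$ indices $i$. The parameter is $k$.
\end{problem}

Such a formula can say that $\bx$ is a rotation or an essential matrix, or that some scene point in front of two cameras reprojects close to two given keypoints.

\subsection{Results and their implications}\label{sec:results}

\begin{mdframed}
For admissible $\rho$, the problem $\rho$-FIT is solvable in polynomial time if $\rho$ is convex. Otherwise it is NP-hard and W[1]-hard in $d$ (Theorem~\ref{thm:dichotomy}).
\end{mdframed}
\begin{itemize}[parsep=0em,topsep=0em]
\item[$\implies$] Unless FPT${}={}$W[1], no non-convex admissible loss can be minimised globally in time $f(d)\poly(N)$, however smooth the loss and however slight its non-convexity.
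\end{itemize}
\begin{mdframed}
MAXCON-D, GEN-MAXCON and $\rho$-FIT, for each non-convex admissible $\rho$, are equivalent under FPT reductions (Theorem~\ref{thm:equivalence}).
\end{mdframed}
\begin{itemize}[parsep=0em,topsep=0em]
\item[$\implies$] Linear consensus maximisation is universal. An FPT algorithm for it, even one restricted to integers of magnitude at most $N$, would yield one for every semi-algebraic model and every admissible loss, in the formats above.
\end{itemize}
\begin{mdframed}
These problems are FPT if and only if MAX-SAT, with clauses of unrestricted width, is effectively subexponential in the number of variables (Theorem~\ref{thm:sat}).
\end{mdframed}
\begin{itemize}[parsep=0em,topsep=0em]
\item[$\implies$] One hypothesis on satisfiability is both necessary and sufficient for their intractability. The proof also gives a conditional lower bound of $N^{\mathrm{\Omega}(d/\log d)}$ (Corollary~\ref{cor:exponent}).
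\end{itemize}

\subsection{What was known?}

NP-hardness has been proved for several robust estimators~\cite{bernholt06}, for bounded losses~\cite{yu12}, for $\ell_p$ minimisation with $p<1$~\cite{ge11} and for Tukey regression~\cite{clarkson19}; see~\cite{antonante20,price22} for inapproximability. We know of no earlier result that covers all non-convex losses in a class like that of Definition~\ref{def:loss}. A bounded loss looks like an inlier count from far away, so hardness can be transferred by rescaling. This fails for, say, the Huber loss with a small dent, which looks convex from far away.

For the parameter $d$, W[1]-hardness is known for maximum feasible subsystems~\cite{giannopoulos09}, consensus maximisation~\cite{chin18} and related problems on ReLU networks~\cite{froese25}. These works do not prove matching completeness results; the two-layer problems in~\cite{froese25} are placed between W[1] and W[P].

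Our parametrisation of satisfiability follows Flum and Grohe~\cite[Chapter~16]{flum06}. Packing Boolean vectors into few integer coordinates was developed by Williams~\cite{williams18}, Chen~\cite{chen20}, and Saha, Xu and Ye~\cite{saha26}. The last of these represents a clause exactly, using algebraic number theory, and could also be used to reduce MAX-SAT to MAXCON-D. We need to represent general exponentials, but only approximately. Lemma~\ref{lem:digits} does this by an elementary argument in the spirit of classical interpolation on lacunary sequences. Other borrowed ideas are credited where they appear.

The recently announced subexponential algorithms for satisfiability of fixed width leave the case of unrestricted width open~\cite{mit26,kundu26}. We do not use the Exponential Time Hypothesis.

\subsection{What is not covered?}

The hardness results apply to data of any precision, but we do not know how to reduce instances with arbitrarily long mantissas to instances with short ones. The reduction from GEN-MAXCON uses quantifier elimination and increases the dimension enormously. It is therefore a classification, and says nothing about the best exponent for one fixed model such as a homography. Our results on losses concern inverse-polynomial accuracy, not constant-factor approximation.

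\subsection{How do the proofs fit together?}

Two intermediate problems, COSINE and PHASE, ask for the maximum of a trigonometric sum. We establish the reductions
\begin{gather*}
\text{COSINE}\to\text{MAXCON-D}\to\text{GEN-MAXCON}\to\text{PHASE}\to\text{COSINE},\\
\text{COSINE}\to\rho\text{-FIT}\to\text{GEN-MAXCON},\qquad \text{PHASE}\leftrightarrow\text{LOG-MAX-SAT}.
\end{gather*}
An FPT reduction is a deterministic many-one reduction that runs in time $f(k)$ times a polynomial and outputs a parameter at most $f(k)$, for a computable $f$. Several of our problems promise a gap of $1$. To reduce from such a problem, or from one with an integer objective, it suffices to reproduce its optimum to within $1/4$, up to a known affine map. Scaling the new objective then restores the gap.

We write $\e(t)=\exp(2\pi\mathrm{i}t)$, and logarithms have base $2$. Irrational coefficients are computed to polynomially many bits, which adds negligible error. The notation $O_k(\cdot)$ hides a computable function of $k$.

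\section{Robust losses}\label{sec:loss}

The source problem for this section is the following. We identify $\Z_Q$ with $\{0,\dots,Q-1\}$.

\begin{problem}[COSINE]
The input consists of a rational $v$ and a sum
\begin{align}
G(\bx)=\mathrm{Re}\sum_u c_u\,\e(\bxi_u^T\bx/Q),\qquad c_u\in\mathbb{Q}(\mathrm{i}),\quad\bxi_u\in\Z_Q^d .
\end{align}
An integer $M$, given in unary, bounds $d$, $Q$, the number of terms and $\sum_u|c_u|$. It is promised that $G^*=\max_{\bx\in\Z_Q^d}G(\bx)$ is at most $v$ or at least $v+1$. Decide which. The parameter is $d$.
\end{problem}

Writing $c_u$ in polar form and rounding changes $G$ by less than $1/100$. We may thus assume, when convenient, that
\begin{align}\label{equ:polar}
G(\bx)=\sum_u w_u\cos\left(2\pi(\bxi_u^T\bx/Q+\gamma_u)\right),
\end{align}
where $w_u\ge0$ and $\gamma_u\in[0,1)$ are multiples of $1/(1000M)$, and $\sum_uw_u\le M$.

\begin{lemma}\label{lem:clique}
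k-CLIQUE reduces in polynomial time to COSINE with $d=k$.
\end{lemma}
\begin{proof}
Let the vertex set be $\Z_Q$, with $k\le Q$, and let $E(s,t)$ be the adjacency function, which is zero on the diagonal. Its Fourier expansion on $\Z_Q^2$ has $Q^2$ coefficients of modulus at most $1$. Put $G(\bx)=\sum_{j<l}E(x_j,x_l)$. Then $G^*=\binom k2$ if there is a $k$-clique, and $G^*\le\binom k2-1$ otherwise.\qqed
\end{proof}

\subsection{Building a cosine from a non-convex loss}

Fix a non-convex admissible $\rho$. All constants in this subsection may depend on it. We want to assemble $-\cos(2\pi t)$ from shifted and scaled copies of $\rho$. The copies must have non-negative weights, because measurements cannot be subtracted. Also, $\bx$ is unconstrained, so the assembled function must not dip below the cosine anywhere on the real line.

A \emph{mixture of size $P$} is a function $S(t)=\int\rho(at-b)\,d\mu(a,b)$, where $\mu$ is a non-negative measure of mass at most $P$ on $[1/P,P]\times[-P,P]$.

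\begin{lemma}\label{lem:smooth}
There is a smooth function $g$, equal to a mixture minus a constant, with the following properties.
\begin{enumerate}[label=(\alph*),topsep=2pt,leftmargin=2.5em]
\item $g$ is even, $g(0)=0$, and $g$ is non-decreasing on $[0,\infty)$.
\item Each derivative of $g$ of positive order is bounded.
\item $g''\ge-1$ everywhere, and $g''(b_0)=-1$ for some $b_0\ge0$.
\item For some $b_1\ge1$, we have $g''(t)\ge-1/2$ whenever $|t|\ge b_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa$ be a smooth even probability density that is supported on $[-1,1]$ and non-increasing on $[0,1]$. For $0<\sigma<1$ put
\begin{align}
\rho_1(t)=\int\rho(t-\sigma s)\kappa(s)\,ds,\qquad
\rho_2(t)=\frac1\sigma\int_1^{1+\sigma}\rho_1(\lambda t)\,d\lambda .
\end{align}
As $\sigma\to0$, the function $\rho_2$ tends pointwise to $\rho$. Pointwise limits of convex functions are convex, so we can fix $\sigma$ such that $\rho_2$ is not convex.

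The average of $\rho$ over $[t-s,t+s]$ has derivative $(\rho(t+s)-\rho(t-s))/(2s)$, which is non-negative for $t\ge0$. Since $\kappa$ is an average of uniform densities on symmetric intervals, $\rho_1$ is even and non-decreasing on $[0,\infty)$. For $j\ge1$,
\begin{align}
\rho_1^{(j)}(t)=\sigma^{-j}\int\left(\rho(t-\sigma s)-\rho(t)\right)\kappa^{(j)}(s)\,ds,
\end{align}
which is bounded by Definition~\ref{def:loss}(ii). These properties pass to $\rho_2$.

Integrating $\rho_2''(t)=\sigma^{-1}\int_1^{1+\sigma}\lambda^2\rho_1''(\lambda t)\,d\lambda$ by parts gives $\rho_2''(t)=O(1/|t|)$, because $\rho_1'$ is bounded. Hence $\rho_2''$ attains its infimum, which is negative. A positive multiple of $\rho_2-\rho_2(0)$ satisfies (a)--(d).\qqed
\end{proof}

The next construction uses $g$ in two ways. Averaging $g$ over scales produces $|t|^{3/2}$, and translates of $|t|^{3/2}$ produce a cosine on top of a large, nearly constant curvature. The most concave point of $g$ cancels that curvature. Since no other point of $g$ is more concave, the cancellation does not overshoot appreciably further out.

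\begin{lemma}\label{lem:cosine}
For each integer $T\ge2$ there are a mixture $S$ of size $T^{O(1)}$ and a number $C$ such that
\begin{align}
S(t)-C&\ \ge\ -\cos(2\pi t)-1/T&&\text{for all }t\in\R,\label{equ:lower}\\
S(t)-C&\ \le\ -\cos(2\pi t)+1/T&&\text{for }|t|\le T.\label{equ:upper}
\end{align}
\end{lemma}
\begin{proof}
Let $R$ be a large odd multiple of $\pi$, let $h=R^{-1/3}$, and define
\begin{align}\label{equ:F}
F(t)=\frac43\int_{-R}^R|t-b|^{3/2}(1+\cos b)\,db+\frac{2\sqrt R}{h^2}\left(g(ht+b_0)+g(ht-b_0)\right).
\end{align}
This function is even and twice continuously differentiable. For $|t|\le R$,
\begin{align}\label{equ:F2}
F''(t)=2\sqrt{R+t}+2\sqrt{R-t}+I(t)+2\sqrt R\left(g''(b_0+ht)+g''(b_0-ht)\right),
\end{align}
where $I(t)=\int_{-R}^R|t-b|^{-1/2}\cos b\,db$.

The integrals of $|s|^{-1/2}\exp(\mathrm{i}s)$ over intervals are uniformly bounded, so $I(t)=O(1)$. Taken over the whole line, the integral defining $I(t)$ is a Fresnel integral with value $\sqrt{2\pi}\cos t$. For $|t|\le R/2$, integration by parts and $\sin R=0$ give
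\begin{align}
\int_R^\infty(b-t)^{-1/2}\cos b\,db=\frac12\int_R^\infty(b-t)^{-3/2}\sin b\,db=O(R^{-3/2}),
\end{align}
where the last step is the second mean value theorem. The other tail is symmetric. Thus $I(t)=\sqrt{2\pi}\cos t+O(R^{-3/2})$ for $|t|\le R/2$.

Define the deviation
\begin{align}
D(t)=F(t)-F(0)+\sqrt{2\pi}\,(\cos t-1).
\end{align}
It is even, and $D(0)=D'(0)=0$. Put $t_1=(b_0+b_1)/h=\mathrm{\Theta}(R^{1/3})$.

\emph{The range $0\le t\le t_1$.} Here $2\sqrt{R+t}+2\sqrt{R-t}=4\sqrt R+O(t_1^2R^{-3/2})$, so
\begin{align}
D''(t)=2\sqrt R\left[\,2+g''(b_0+ht)+g''(b_0-ht)\,\right]+O(R^{-5/6}).
\end{align}
The bracket is non-negative by Lemma~\ref{lem:smooth}(c). It is $O(h^2t^2)$ by Taylor's theorem, since $g''(b_0)=-1$ and the fourth derivative of $g$ is bounded. Integrating, we obtain $D'(t_1)\ge-O(R^{-1/2})$ and
\begin{align}\label{equ:D}
-O(R^{-1/6})\ \le\ D(t)\ \le\ O\left(R^{-1/6}(1+t^4)\right).
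\end{align}

\emph{The range $t_1\le t\le R$.} Here $|b_0\pm ht|\ge b_1$. By~\eqref{equ:F2} and Lemma~\ref{lem:smooth}(d), we have $D''(t)\ge2\sqrt{2R}-2\sqrt R-O(1)\ge1$. Therefore
\begin{align}
D(t)\ge D(t_1)+D'(t_1)(t-t_1)+\tfrac12(t-t_1)^2\ge D(t_1)-O(1/R).
\end{align}
So the lower bound in~\eqref{equ:D} holds on all of $[-R,R]$.

\emph{Replacing the power.} By Lemma~\ref{lem:smooth}, $0\le g(s)=O(\min\{s^2,|s|\})$ and $g\not\equiv0$. Hence $c_0=\int_0^\infty g(\lambda)\lambda^{-5/2}d\lambda$ is finite and positive, and a change of variable gives
\begin{align}
p(s):=\frac1{c_0}\int_{R^{-8}}^{R^8}g(\lambda s)\lambda^{-5/2}\,d\lambda=|s|^{3/2}+O\left((s^2+|s|)R^{-4}\right).
\end{align}
Let $\tilde F$ be~\eqref{equ:F} with $p(t-b)$ in place of $|t-b|^{3/2}$. Up to an additive constant, $\tilde F$ is a mixture of size $R^{O(1)}$. On $[-R,R]$ we have $\tilde F-F=O(1/R)$, and consequently
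\begin{align}\label{equ:Ftilde}
\tilde F(t)-F(0)-\sqrt{2\pi}\ \ge\ -\sqrt{2\pi}\cos t-O(R^{-1/6}).
\end{align}

\emph{The range $t\ge R$.} Both $p$ and $g$ are non-decreasing on $[0,\infty)$, and $hR\ge b_0$. Hence $\tilde F$ is non-decreasing on $[R,\infty)$. Since $-\cos R=1$ is the maximum of $-\cos t$, and $\tilde F$ is even, \eqref{equ:Ftilde} holds on the whole line.

Take $S(t)=\tilde F(2\pi t)/\sqrt{2\pi}$, up to the additive constant, with $R=\mathrm{\Theta}(T^{30})$ and a large enough implied constant. Then \eqref{equ:Ftilde} gives~\eqref{equ:lower}. As $2\pi T\le t_1$, the upper bound in~\eqref{equ:D} gives~\eqref{equ:upper}.\qqed
\end{proof}

\begin{lemma}\label{lem:finite}
In time $\poly(T)$ one can compute a rational $C$ and a finite sum $S(t)=\sum_j\omega_j\,\rho(a_jt-b_j)$ with $\omega_j\ge0$ that satisfy \eqref{equ:lower} and~\eqref{equ:upper}. The numbers $\omega_j,a_j,b_j$ have magnitude $\poly(T)$ and a common denominator $\poly(T)$.
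\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cosine} with $4T$, and let the integer $P=T^{O(1)}$, $P\ge T$, bound the size of the mixture. Let $J=[-P^2-1,P^2+1]$, and let $Z$ be a large fixed power of $P$. Move the mass of $\mu$ to the nearest points of the grid of spacing $1/Z$ in $[1/P,P]\times[-P,P]$. By H\"older continuity, this changes $S$ on $J$ by at most $1/(8T)$.

Consider the linear program whose unknowns are $C$ and non-negative weights of total at most $P$ on this grid. Its constraints are \eqref{equ:lower} and~\eqref{equ:upper}, with $1/(2T)$ in place of $1/T$, at those multiples of $1/Z$ in $J$ to which they apply. It has polynomial size, and it is feasible with slack $1/(8T)$ in these constraints. We can therefore solve it with rounded coefficients. Round the weights down to multiples of $1/Z'$, for a large enough polynomial $Z'$. By H\"older continuity again, \eqref{equ:upper} holds and \eqref{equ:lower} holds throughout $J$.

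All centres $b_j/a_j$ lie in $[-P^2,P^2]$, so $S$ does not decrease as $t$ moves away from this interval. At $t=\pm(P^2+\frac12)\in J$ we have $-\cos(2\pi t)=1$. Hence \eqref{equ:lower} also holds outside $J$.\qqed
\end{proof}

\subsection{The dichotomy}

\begin{lemma}\label{lem:tofit}
For non-convex admissible $\rho$, COSINE reduces in polynomial time to $\rho$-FIT in the same dimension.
\end{lemma}
\begin{proof}
Take $G$ in the form~\eqref{equ:polar}, put $\Lambda=20dM^2$, and define on $\R^d$
\begin{align}
H(\bx)=-G(\bx)+\Lambda\sum_{j=1}^d\left(1-\cos(2\pi x_j)\right).
\end{align}
Let $\delta_j$ be the distance from $x_j$ to the nearest integer. We have $1-\cos(2\pi x_j)\ge8\delta_j^2$. The function $G$ is $Q$-periodic in each coordinate, and its partial derivatives are bounded by $2\pi M$. Thus
\begin{align}
H(\bx)\ge-G^*+\sum_j\left(8\Lambda\delta_j^2-2\pi M\delta_j\right)\ge-G^*-\frac{d\pi^2M^2}{8\Lambda}\ge-G^*-\frac1{10}.
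\end{align}
Moreover, $H$ takes the value $-G^*$ at some integer point of $[0,Q]^d$.

Write $H(\bx)=\Lambda d-\sum_uw_u\cos(2\pi L_u(\bx))$, where $u$ now also ranges over the $d$ new terms. The $L_u$ are affine, with $|L_u|\le dQ+1$ on $[0,Q]^d$, and the total weight is $W\le M+\Lambda d$. Apply Lemma~\ref{lem:finite} with $T=10(M+\Lambda d)+dQ+1$, and put
\begin{align}
\tilde H(\bx)=\Lambda d-CW+\sum_uw_u\,S(L_u(\bx)).
\end{align}
Then $\tilde H\ge H-\frac1{10}$ on $\R^d$, and $\tilde H\le H+\frac1{10}$ on $[0,Q]^d$. So $\inf\tilde H$ is within $1/5$ of $-G^*$.

Apart from a known constant, $\tilde H$ is a non-negative combination of terms $\rho(\ba^T\bx-b)$. The weights have a common denominator of polynomial size. Multiply by twice this denominator, and replace each weight by that many copies of its measurement. Finally, add zero measurements until $N$ exceeds all numerators and denominators.\qqed
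\end{proof}

For the upper bounds we need to localise the minimiser. The next lemma also shows that the minimum in $\rho$-FIT is attained. Write $r_i(\bx)=\ba_i^T\bx-b_i$.

\begin{lemma}\label{lem:bounded}
For data as in $\rho$-FIT there is an explicit integer $R_0=N^{\poly(d)}$ with the following property. For every $\bx$ there is an $\bx'$ with $\|\bx'\|\le R_0$ and $|r_i(\bx')|\le\min\{|r_i(\bx)|,R_0\}$ for all $i$.
\end{lemma}
\begin{proof}
The residual vectors form an affine subspace of $\R^N$ of dimension at most $d$. Intersect it with a closed orthant containing $\br(\bx)$. This polyhedron contains no line, so $\br(\bx)=\br'+\br''$, where $\br'$ is a convex combination of vertices and $\br''$ is in the recession cone. Both lie in the orthant, hence $|r'_i|\le|r_i(\bx)|$. Each vertex is determined by at most $d$ equations $r_i=0$. By Cramer's rule it is the residual vector of a point of norm $N^{\poly(d)}$. Let $\bx'$ be the corresponding convex combination of these points.\qqed
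\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\rho$ be admissible. If $\rho$ is convex, then $\rho$-FIT is solvable in polynomial time. Otherwise $\rho$-FIT is NP-hard, and W[1]-hard in $d$.
\end{theorem}
\begin{proof}
A convex function that can be evaluated to any precision in polynomial time can be minimised over a ball, to additive error $1/4$, in time polynomial in the dimension and the logarithm of the radius~\cite[Theorem~4.3.13]{gls88}. By Lemma~\ref{lem:bounded}, radius $R_0$ suffices. The non-convex case follows from Lemmas~\ref{lem:clique} and~\ref{lem:tofit}, since k-CLIQUE is NP-hard and W[1]-hard~\cite{flum06}.\qqed
\end{proof}

\subsection{From losses to inlier counts}

\begin{lemma}\label{lem:stair}
For admissible $\rho$, there is an FPT reduction from $\rho$-FIT to GEN-MAXCON.
\end{lemma}
\begin{proof}
Let the positive integer $V=O(N^2)$ bound the objective at $\bx=0$. Replacing $\rho$ by $\min\{\rho,V\}$ does not change the minimum. Put $h=1/(20N)$. For $l=1,\dots,V/h$, find by bisection a $\tau_l\in[0,R_0]$ such that
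\begin{align}
\rho(\tau_l)\le(l+1)h,\qquad\text{and either}\quad\rho(\tau_l)\ge(l-1)h\quad\text{or}\quad\tau_l=R_0 .
\end{align}
By Definition~\ref{def:loss}, this takes polynomial time and gives dyadic numbers of $O_d(\log N)$ bits.

Let $\tilde\rho(r)=h\sum_l\bbI(|r|>\tau_l)$, and suppose $|r|\le R_0$. Then $|r|>\tau_l$ implies $\rho(r)\ge(l-1)h$, and $\rho(r)>(l+1)h$ implies $|r|>\tau_l$. Hence $\tilde\rho(r)$ is within $2h$ of $\min\{\rho(r),V\}$. Both losses are monotone in $|r|$, so by Lemma~\ref{lem:bounded} both objectives are minimised at points whose residuals are at most $R_0$ in magnitude. Their minima therefore differ by at most $2hN=1/10$.

Minimising $\sum_i\tilde\rho(r_i(\bx))$ amounts to maximising the consensus of the measurements $(\ba_i,b_i,\tau_l)$, over all $i$ and $l$, under the predicate $|\ba^T\bx-b|\le\tau$. Each fraction is passed to the formula as a pair of integers.\qqed
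\end{proof}

\section{Non-linear models}\label{sec:nonlinear}

We now reduce GEN-MAXCON to the linear problem. The model is first encoded by $O_k(\log N)$ bits. Its consensus is then written as a trigonometric sum in those bits, and the bits are finally packed into $O_k(1)$ coordinates.

\subsection{Candidate solutions}

We use the Tarski--Seidenberg theorem: from any formula one can compute an equivalent Boolean combination of sign conditions on integer polynomials~\cite{basu06}. A map is \emph{definable} if its graph is described by a formula. The following is a standard consequence of cylindrical decomposition, and we include a proof. Related candidate sets appear in~\cite{enqvist15}.

\begin{lemma}\label{lem:candidates}
From $\varphi(\bx;\bz)$, with $\bx\in\R^d$, one can compute finitely many definable maps $g_c$ with the following property. For all data $\bz_1,\dots,\bz_N$ and every $\bx$, some point $g_c(\bz_{i_1},\dots,\bz_{i_{2d}})$ has the same inliers as $\bx$.
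\end{lemma}
\begin{proof}
We use induction on $d$, and allow $\varphi$ and the maps to depend on extra real parameters. The case $d=0$ is trivial.

Write $\bx=(\bx',x_d)$. By quantifier elimination, the set $\{t:\varphi(\bx',t;\bz)\}$ has at most $D$ boundary points, for some $D\ge1$ computable from $\varphi$. Let $\beta_l(\bx';\bz)$ be the $l$-th of them, or $0$ if there are fewer than $l$. This is a definable function.

Mark the boundary points of all $N$ measurements at the given $\bx'$. The inlier set is constant on each interval that contains no mark. If $x_d$ is not a mark, move it to the midpoint of the two adjacent marks, or to distance $1$ beyond the outermost mark, or to $0$ if there are no marks. The inliers do not change, and in every case
\begin{align}\label{equ:snap}
x_d=\tfrac12\left(\beta_l(\bx';\bz_a)+\beta_{l'}(\bx';\bz_b)\right)+s
\end{align}
for some indices $a,b$, some $l,l'\le D$ and some $s\in\{-1,0,1\}$.

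For each choice of $(l,l',s)$, substitute~\eqref{equ:snap} into $\varphi$, and treat $\bz_a,\bz_b$ as extra parameters. By induction, $\bx'$ can be replaced by a definable function of the parameters and of $2d-2$ measurements, without changing the inliers of the new formula. Completing this point by~\eqref{equ:snap} gives the required map.\qqed
\end{proof}

\subsection{From candidates to linear tests}

A \emph{test} on $\by\in\{0,1\}^n$ is a conjunction of linear inequalities with integer coefficients. An equation counts as two inequalities.

\begin{lemma}\label{lem:tests}
From an instance of GEN-MAXCON one can compute, in FPT time, a list of tests on $O_k(\log N)$ variables. Each test has $O_k(1)$ inequalities with coefficients of $O_k(\log N)$ bits. The largest number of tests that hold simultaneously is the maximum consensus plus a known constant.
\end{lemma}
\begin{proof}
Write $\bar\bz=(\bz_{i_1},\dots,\bz_{i_{2d}})$. By Lemma~\ref{lem:candidates}, the maximum consensus is
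\begin{align}
\max_{c,\,i_1,\dots,i_{2d}}\ \sum_{i=1}^N\bbI\left(\varphi(g_c(\bar\bz);\bz_i)\right).
\end{align}
By quantifier elimination, the $i$-th summand is determined by $c$ and by the signs of certain integer polynomials $P(\bar\bz,\bz_i)$. Their number, degrees and coefficients are $O_k(1)$. Let $D\ge1$ bound the degrees, and let $\mathcal V$ be the set of non-constant monomials of degree at most $D$ in the entries of $\bar\bz$.

\emph{Unknowns.} We use integer unknowns $c,i_1,\dots,i_{2d}$, together with $\mu_v,\nu_v$ for each $v\in\mathcal V$. The last two are meant to be the product of the mantissas and the sum of the exponents in $v$. For the constant monomial put $\mu_1=1$ and $\nu_1=0$. Each unknown is written in binary, with an offset, using $O_k(\log N)$ bits of $\by$.

\emph{Consistency tests.} For $v\in\mathcal V$, fix a factorisation of $v$ into a monomial $v'$ and one entry of the $j$-th measurement of $\bar\bz$, for some $j$. For each $i\le N$, let $\mu2^\nu$ be that entry of $\bz_i$, and include $N+1$ copies of the test
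\begin{align}
i_j=i,\qquad\mu_v=\mu\,\mu_{v'},\qquad\nu_v=\nu+\nu_{v'} .
\end{align}
This is linear, since $\mu$ and $\nu$ are known. For each $v$, at most one $i$ succeeds. If one succeeds for every $v$, then the indices are valid and all $\mu_v,\nu_v$ have their intended values. In that case we call $\by$ \emph{consistent}.

\emph{Inlier tests.} Fix $i$ and $P$. In terms of the unknowns,
\begin{align}\label{equ:floatsum}
P(\bar\bz,\bz_i)=\sum_{s=1}^qA_s2^{E_s},
\end{align}
where $q=O_k(1)$, and $A_s,E_s$ are affine in $\by$ with integer coefficients of $O_k(\log N)$ bits. Choose an integer $\Gamma=O_k(\log N)$, $\Gamma\ge1$, such that $\sum_s|A_s|<2^\Gamma$ for all $\by$.

Sort the terms by $E_s$, breaking ties by $s$, and cut the sequence into clusters at each gap of at least $\Gamma$. A cluster with lowest exponent $E$ sums to a multiple of $2^E$, whereas all lower clusters together have magnitude less than $2^E$. So~\eqref{equ:floatsum} has the sign of its highest cluster with non-zero sum, and is zero if there is none. In particular, its sign is unchanged if every gap larger than $\Gamma$ is shrunk to $\Gamma$.

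Call the sorted order, together with the gaps capped at $\Gamma$, the \emph{pattern}. There are at most $q!(\Gamma+1)^q$ patterns, and each is described by $O(q)$ linear inequalities in $\by$. Given the pattern, the sign of~\eqref{equ:floatsum} is the sign of a fixed combination of the $A_s$ with integer coefficients at most $2^{q\Gamma}$.

For each $i$, include one test for every choice of $c$, of patterns and of signs for the polynomials under which $\bz_i$ is an inlier. For a fixed $i$ these tests are mutually exclusive on all of $\{0,1\}^n$. Their number is $(O_k(\log N))^{O_k(1)}=O_k(N)$.

\emph{Completing the reduction.} At most $N$ inlier tests hold for any $\by$, so every optimal $\by$ is consistent. A consistent $\by$ passes $(N+1)|\mathcal V|$ consistency tests. It also passes one inlier test for each inlier of $g_c(\bar\bz)$, or none if $c$ is out of range.\qqed
\end{proof}

\subsection{From linear tests to phases}

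\begin{problem}[PHASE]
The input consists of a rational $v$ and a sum
\begin{align}
\mathrm{\Phi}(\by)=\mathrm{Re}\sum_uc_u\,\e(\bal_u^T\by),\qquad c_u\in\mathbb{Q}(\mathrm{i}),\quad\bal_u\in\mathbb{Q}^n .
\end{align}
An integer $M\ge2$, given in unary, bounds $n$, the number of terms and $\sum_u|c_u|$. It is promised that $\max_{\by\in\{0,1\}^n}\mathrm{\Phi}(\by)$ is at most $v$ or at least $v+1$. Decide which. The parameter is $\lceil n/\log M\rceil$.
\end{problem}

The next proof combines the decomposition of an inequality into equations, due to Hansen and Podolskii~\cite{hansen10}, with the familiar reduction modulo small primes.

\begin{lemma}\label{lem:tophase}
There is an FPT reduction from GEN-MAXCON to PHASE.
\end{lemma}
\begin{proof}
Start from the tests of Lemma~\ref{lem:tests}. Write an inequality as $\sum_{j=0}^nw_jy_j\ge1$, with $y_0=1$ and $|w_j|<2^L$. Put $S_l=\sum_j\lfloor w_j/2^l\rfloor y_j$. Then $S_L\le0$, and
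\begin{align}\label{equ:halving}
2S_{l+1}\le S_l\le2S_{l+1}+n+1 .
\end{align}
Hence $S_0\ge1$ if and only if $S_{l+1}\le0<S_l$ for some $l<L$, and this $l$ is unique. For it, \eqref{equ:halving} gives $1\le S_l\le n+1$ and $-n\le S_{l+1}\le0$. Enumerating $l$ and these two values expresses the inequality as a disjoint union of at most $L(n+1)^2$ pairs of equations.

A test with $r$ inequalities is thus a disjoint union of $(L(n+1)^2)^r=O_k(N)$ systems of integer equations $E_1(\by)=\dots=E_{2r}(\by)=0$. Such a system is equivalent to the single equation $E(\by):=\sum_jY^jE_j(\by)=0$, if the integer $Y$ exceeds all values of the $|E_j|$. The number of tests that hold is therefore a sum of $J$ indicators $\bbI(E(\by)=0)$. Here $J\le O_k(1)\poly(N)$, and $|E(\by)|<2^{L'}$ with $L'=O_k(\log N)$.

For a prime $p$,
\begin{align}\label{equ:prime}
\bbI\left(p\text{ divides }E(\by)\right)=\frac1p\sum_{a=0}^{p-1}\e(aE(\by)/p).
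\end{align}
A non-zero $E(\by)$ has fewer than $L'$ prime factors. So the average of~\eqref{equ:prime} over the first $10JL'$ primes is within $1/(10J)$ of $\bbI(E(\by)=0)$. Summing these averages gives a PHASE objective with error at most $1/10$. We can take $N\le M\le O_k(1)\poly(N)$, which makes the parameter $O_k(1)$.\qqed
\end{proof}

\subsection{Reducing the dimension}

We shall twice shorten an exponentially long expansion by the following observation.

\begin{lemma}\label{lem:truncate}
Let $\beta_\omega\ge0$ satisfy $\sum_\omega\sqrt{\beta_\omega}\le A$, and let $\eta>0$. At most $A^2/\eta$ indices have $\beta_\omega\ge(\eta/A)^2$, and the remaining $\beta_\omega$ sum to at most $\eta$.
\end{lemma}
\begin{proof}
An index of the first kind contributes at least $\eta/A$ to $\sum\sqrt{\beta_\omega}$. Every other index satisfies $\beta_\omega\le(\eta/A)\sqrt{\beta_\omega}$.\qqed
\end{proof}

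For an even integer $B\ge4$, let $X(\by)=\sum_{j=1}^ny_jB^{j-1}$ be the integer whose digits in base $B$ are the bits of $\by$.

\begin{lemma}\label{lem:digits}
Let $A=(1+\sqrt{2/B})^n$. Given $\bal\in\mathbb{Q}^n$ and $0<\eta<1$, one can compute at most $A^2/\eta$ pairs $(c,\theta)$, with $|c|\le1$ and $\theta\in\mathbb{Q}$, such that
\begin{align}
\Big|\,\e(\bal^T\by)-\sum_{(c,\theta)}c\,\e(\theta X(\by))\Big|\le\eta\qquad\text{for all }\by\in\{0,1\}^n .
\end{align}
The computation takes polynomial time per pair.
\end{lemma}
\begin{proof}
Put $X_{n+1}=0$ and $X_j=y_j+BX_{j+1}$, so that $X_1=X(\by)$. Given $\theta$, every $\theta'\in(\theta+\Z)/B$ satisfies
\begin{align}
\e(\theta'X_j)=\e(\theta'y_j)\,\e(\theta X_{j+1}).
\end{align}
Choose $\theta^+$ in this set with $|\theta^+-\alpha_j|\le1/(2B)$. Since $B$ is even, $\theta^-=\theta^++\frac12$ is also in the set. Let $c^\pm=\frac12(1\pm\e(\alpha_j-\theta^+))$. Checking the cases $y_j=0$ and $y_j=1$ gives
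\begin{align}\label{equ:step}
\e(\alpha_jy_j)\,\e(\theta X_{j+1})=c^+\e(\theta^+X_j)+c^-\e(\theta^-X_j).
\end{align}
Here $|c^+|\le1$, and $|c^-|=|\sin\pi(\alpha_j-\theta^+)|\le2/B$.

Start with $\theta=0$, and apply~\eqref{equ:step} to every current term for $j=n,\dots,1$. This writes $\e(\bal^T\by)$ exactly as a sum of $2^n$ terms $c\,\e(\theta X(\by))$, one for each string of signs. A string with $t$ minus signs has $|c|\le\beta:=(2/B)^t$, and the values $\sqrt\beta$ sum to $A$. Apply Lemma~\ref{lem:truncate}. The strings kept are those with at most a certain number of minus signs, so they can be listed directly, and each pair takes $n$ steps to compute.\qqed
\end{proof}

\begin{lemma}\label{lem:tocosine}
PHASE with parameter at most $k$, where $2\le k\le M$, reduces in polynomial time to COSINE with $d=\lceil k\log(2k^2)\rceil$.
\end{lemma}
\begin{proof}
Take $B=2k^2$. Then $A=(1+1/k)^n\le\exp(n/k)\le M^2$. Apply Lemma~\ref{lem:digits} to each term of $\mathrm{\Phi}$, with $\eta=1/(10M)$. This approximates $\mathrm{\Phi}(\by)$ to within $1/10$ by a sum $\mathrm{Re}\sum c\,\e(\theta X(\by))$, in which both the number of terms and $\sum|c|$ are at most $W=10M^6$.

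Let $\ell=\lceil\log M/\log B\rceil$, so that $d\ell\ge n$. Cut the digits into $d$ groups:
\begin{align}
X(\by)=\sum_{j=1}^dB^{\ell(j-1)}x_j,\qquad0\le x_j<B^\ell\le MB .
\end{align}
As $\by$ varies, $\bx$ ranges over a product set $C_1\times\dots\times C_d$, whose factors are easily listed. Put $Q=100\,dMBW$, and round each $\theta B^{\ell(j-1)}$ modulo $1$ to a multiple of $1/Q$. On the product set this changes the sum by at most $2\pi dMBW/Q<1/10$. The result is a sum $G_0$ of the form required by COSINE, with $|G_0|\le W$ everywhere.

Finally, let $G(\bx)=G_0(\bx)+(2W+1)\sum_j\bbI(x_j\in C_j)$, with each indicator replaced by its Fourier expansion on $\Z_Q$. Every maximiser of $G$ lies in the product set. So $G^*-(2W+1)d$ is within $1/5$ of $\max\mathrm{\Phi}$.\qqed
\end{proof}

\subsection{Back to the linear model}

\begin{lemma}\label{lem:tomaxcon}
COSINE reduces in polynomial time to MAXCON-D in the same dimension, with $\epsilon=1$ and integer data of magnitude at most $N$.
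\end{lemma}
\begin{proof}
Take $G$ in the form~\eqref{equ:polar}. For each $u$ and each integer $0\le t\le dQ^2$, include copies of the measurement $(3\bxi_u,3t)$, their number being within $1$ of
\begin{align}
10Mw_u\left(1+\cos(2\pi(t/Q+\gamma_u))\right).
\end{align}
Let $N_0$ be the total so far. For each $j\le d$ and $t\in\Z_Q$, add $N_0+1$ copies of an \emph{anchor}, whose residual is $3dQ\,|x_j-t|$.

Each coordinate fits the anchors of at most one $t$, and losing these costs more than $N_0$. An optimal $\bx$ is therefore within $1/(3dQ)$, in every coordinate, of some $\hat\bx\in\Z_Q^d$. For any such $\bx$ we have $|3\bxi_u^T(\bx-\hat\bx)|<1$, so $(3\bxi_u,3t)$ is an inlier exactly when $t=\bxi_u^T\hat\bx$. The maximum consensus is thus within $M$ of
\begin{align}
d(N_0+1)+10M\Big(\sum_uw_u+G^*\Big),
\end{align}
which determines $G^*$ to within $1/10$. Add copies of $(\mathbf 0,2)$, which is never an inlier, until $N$ exceeds all entries.\qqed
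\end{proof}

\begin{theorem}\label{thm:equivalence}
The following problems are equivalent under FPT reductions:
\begin{enumerate}[label=(\alph*),topsep=2pt,leftmargin=2.5em]
\item MAXCON-D with $\epsilon=1$ and integer data of magnitude at most $N$;
\item MAXCON-D on $d$-words;
\item GEN-MAXCON on $k$-words;
\item $\rho$-FIT, for any fixed non-convex admissible loss $\rho$;
\item COSINE and PHASE.
\end{enumerate}
\end{theorem}
\begin{proof}
Problem (a) is a special case of (b), which becomes a special case of (c) on taking $\bz_i=(\ba_i,b_i,\epsilon)$. Lemmas~\ref{lem:tophase}, \ref{lem:tocosine} and~\ref{lem:tomaxcon} lead from (c) through PHASE and COSINE back to (a). Lemmas~\ref{lem:tofit} and~\ref{lem:stair} place (d) between COSINE and (c).\qqed
\end{proof}

\section{Equivalence with satisfiability}\label{sec:sat}

It remains to identify the common complexity of these problems.

\begin{problem}[LOG-MAX-SAT]
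The input consists of an integer $\psi$ and a list of $m\ge2$ clauses over $n$ Boolean variables. Clauses may have any width and may repeat. Decide whether some assignment satisfies at least $\psi$ of them. The parameter is $\lceil n/\log m\rceil$.
\end{problem}

Without the parameter, this is MAX-SAT.

\begin{lemma}\label{lem:sat}
LOG-MAX-SAT reduces to PHASE in polynomial time, with no increase in the parameter. Conversely, there is an FPT reduction from PHASE to LOG-MAX-SAT.
\end{lemma}
\begin{proof}
The number $s(\by)$ of true literals in a clause is affine in $\by$ and lies in $[0,2n]$. The indicator of the clause is therefore
\begin{align}
1-\frac1{2n+1}\sum_{a=0}^{2n}\e\Big(\frac{a\,s(\by)}{2n+1}\Big).
\end{align}
Summing over the clauses, and taking $M\ge m$, gives the first reduction.

For the converse, let $n\le k\log M$. Split $\by$ into $t\le\lceil\log M\rceil$ blocks of at most $k$ bits. A \emph{box} is a set $U_1\times\dots\times U_t$, where $U_j$ is a set of values for block $j$.

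\emph{Expanding into boxes.} Each $\e(\bal_u^T\by)$ is a product of $t$ functions of modulus $1$, one per block. In each factor, expand the positive and negative parts of the real and imaginary parts in binary. The factor becomes
\begin{align}
\sum_{\zeta\in\{\pm1,\pm\mathrm i\}}\ \sum_{l\ge1}\zeta\,2^{-l}\,\bbI(\text{block}\in U_{\zeta,l})
\end{align}
for suitable sets $U_{\zeta,l}$. (We expand finite-precision approximations of the values, so these sets can be computed.) Multiplying out gives a combination of boxes with coefficients of modulus $\beta=2^{-(l_1+\dots+l_t)}$, and
\begin{align}
\sum\sqrt\beta\le\Big(\frac4{\sqrt2-1}\Big)^t\le10^t\le10M^4 .
\end{align}
Apply Lemma~\ref{lem:truncate} with $\eta=1/(10M)$; the terms kept are those with $l_1+\dots+l_t$ below a bound. Sum over $u$ and take real parts. This approximates $\mathrm{\Phi}$ to within $1/10$ by a combination of $J=\poly(M)$ boxes, with real coefficients of magnitude at most $M$. Round the coefficients to multiples of $1/(10J)$, at a further cost of at most $1/10$, and scale them to integers.

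\emph{Generating the clauses.} Introduce one Boolean variable for each block and each of its values. On assignments that select exactly one value per block, a box is the conjunction $\lambda_1\wedge\dots\wedge\lambda_s$ of the negations of the excluded values. Its indicator equals both
\begin{align}
1-\bbI(\neg\lambda_1\vee\dots\vee\neg\lambda_s)\quad\text{and}\quad
1-s+\sum_{j=1}^s\bbI(\neg\lambda_1\vee\dots\vee\neg\lambda_{j-1}\vee\lambda_j).
\end{align}
Use the first form for negative coefficients and the second for positive ones; boxes with $s=0$ are constants. Up to a known constant, the objective becomes the number of satisfied clauses in a list of length $\poly(M)$.

Add clauses stating that each block selects at least one value and no two values. Repeat each of them more often than the length of that list, and at least $M$ times. Every optimal assignment satisfies them. There are at most $2^k\lceil\log M\rceil$ variables and at least $M$ clauses, so the parameter is at most $2^{k+1}$.\qqed
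\end{proof}

Call MAX-SAT \emph{effectively subexponential} if it can be solved in time $2^{n/\iota(n)}\poly(n,m)$ for some computable, non-decreasing and unbounded $\iota$.

\begin{theorem}\label{thm:sat}
Each problem in Theorem~\ref{thm:equivalence} is equivalent to LOG-MAX-SAT under FPT reductions. Each is FPT if and only if MAX-SAT is effectively subexponential.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:sat}. The second then follows by the standard padding argument~\cite[Chapter~16]{flum06}, which we recall.

Suppose that MAX-SAT is effectively subexponential, and let $n\le k\log m$. If $\iota(n)\ge k$, then $2^{n/\iota(n)}\le m$. Otherwise $n$ is bounded by a computable function of $k$. So LOG-MAX-SAT is FPT.

Conversely, suppose that LOG-MAX-SAT is solvable in time $f(k)\poly(n,m)$. We may take $f$ increasing and time-constructible. Let $k(n)$ be the largest $k$ with $f(k)\le n$, or $1$ if there is none. Add tautological clauses until $m\ge2^{n/k(n)}$, and adjust $\psi$. The algorithm now takes time $2^{O(n/k(n))}$ times a polynomial in the original size.\qqed
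\end{proof}

This also bears on whether consensus maximisation is W[1]-complete. If MAXCON-D belongs to W[1], then FPT${}={}$W[1] implies that MAX-SAT, and hence CNF-SAT, is effectively subexponential. Such an algorithm for CNF-SAT is known to imply FPT${}={}$W[1] (see~\cite{kundu26}), but to our knowledge the converse is open.

\begin{corollary}\label{cor:exponent}
Suppose that MAXCON-D, or $\rho$-FIT for one non-convex admissible $\rho$, can be solved in time $f(d)N^{o(d/\log d)}$. Then for every $\delta>0$ there is a $c$ such that MAX-SAT can be solved in time $O(2^{\delta n}(n+m)^c)$.
\end{corollary}
\begin{proof}
Fix a large $k$, and let $n\ge k$. If $m\ge2^{n/k}$, exhaustive search takes time $m^k\poly(n,m)$. Otherwise, pad to $m=\lceil2^{n/k}\rceil$. Lemmas~\ref{lem:sat} and~\ref{lem:tocosine}, followed by Lemma~\ref{lem:tomaxcon} or~\ref{lem:tofit}, are polynomial-time reductions whose exponents do not depend on $k$. They produce $N=2^{O(n/k)}\poly(n)$ measurements in dimension $d=\lceil k\log(2k^2)\rceil$. The assumed algorithm takes time $f(d)N^{o(k)}$, which is within the stated bound once $k$ is large enough.\qqed
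\end{proof}

\section{Conclusions and future work}

Among admissible losses, convexity marks the boundary between easy and hard fitting of linear models, under the usual complexity assumptions. On the hard side, all such losses have the parametrised complexity of linear consensus maximisation. So does consensus maximisation over general semi-algebraic models with floating-point data, and this common complexity is that of LOG-MAX-SAT.

Two questions remain. Does consensus maximisation with arbitrarily long mantissas belong to the same class, or is it harder? And can the factor $\log d$ be removed from Corollary~\ref{cor:exponent}?

\end{document}
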